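# The smallest bias attainable by a membership degree weighting function for fuzzy C means: Sharp rate for two equal Gaussian clusters in high dimension

Claude

*Autonomous unpublished manuscript*

**Keywords:** Fuzzy clustering; CMWF; Asymptotic bias; Gaussian mixture; Lower bound

## Abstract

The centers found by Fuzzy C Means (FCM) generally differ from the means of the groups that generated the data, even when the sample is infinite. Saha and Das replaced the conventional weight $u^m$ of FCM by an axiomatic class of weighting functions. We determine how much of the bias this class can remove when the data come from an equal mixture of two Gaussians in $\mathbb R^d$ with a common spherical covariance. The means are at most $\Delta_0$ standard deviations apart, where $\Delta_0$ is fixed, and the weighting function may depend only on $d$ and $\Delta_0$. Bias is the distance, in standard deviations, from the true means to the nearest fixed point of the population algorithm. We prove that the smallest worst-case bias is
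$$\exp\big(-(\pi+o(1))(\log d)^2/\Delta_0^2\big)\qquad(d\to\infty).$$
The best conventional fuzzifier gives only $d^{-1+o(1)}$. In this model, therefore, the generalization improves on classical FCM by more than any power of the dimension, but it cannot remove the bias.

## 1. Introduction

Center-based clustering summarizes a dataset by a few representatives, which are commonly read as estimates of the group means. In FCM, due to Dunn [4] and Bezdek [2], each representative is a weighted average of the data, and a point with membership $u$ receives the weight $u^m$. Two effects displace this average. Points of other groups pull the representative towards them, while the reduced weight of its own points in the region of overlap pushes it away.

Klawonn and Höppner [7,8] proposed other weighting functions to weaken the first effect. Saha and Das [10] placed these in an axiomatic class, the Consistent Membership-degree Weighting Functions (CMWFs), and studied the convergence of Alternating Optimization (AO), along subsequences, to its fixed points. Their analysis does not say where the fixed points lie, and they left the choice of the weighting function open.

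The closest statistical results concern individual algorithms. The inconsistency of hard assignment goes back to Bryant and Williamson [3]; see also [9]. Serov, Balanov and Bendory [11] recently analyzed variance misspecification in Gaussian mixtures, including the population error of $k$-means for two symmetric components. The EM algorithm recovers two such components when it is given their covariance [13]. For FCM, the value $m=d/(d-2)$ appears in the analysis of collapse by Yu, Cheng and Huang [15], and Winkler, Klawonn and Kruse [12] suggested a fuzzifier tending to 1 with the dimension. We know of no earlier bound on the bias that covers all weighting functions.

Such a bound faces two difficulties.

1. A CMWF has infinitely many degrees of freedom, so the two effects might cancel at every separation. Comparing a few terms of an expansion cannot exclude this.
2. The bias depends on the weighting function essentially through a truncated Laplace transform. Inverting it is severely ill-conditioned, and the solution must still satisfy the axioms.

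Our contributions concern the population algorithm, two equally weighted Gaussians with a common spherical covariance, separations up to a fixed $\Delta_0$, and $d\to\infty$.

1. For every CMWF there is a separation at which all fixed points are at distance at least $\exp(-(\pi+o(1))(\log d)^2/\Delta_0^2)$ from the true means (Theorem 1).
2. We construct a CMWF which has, at every separation in the range, a fixed point within a distance of the same form, with the same constant $\pi$ (Theorem 2).
3. The best power $u^m$ has worst-case bias $d^{-1+o(1)}$ (Theorem 4).

Section 2 formulates the problem and reduces it to the study of a linear functional. Section 3 proves the two bounds. Section 4 compares them with classical FCM, and Section 5 concludes.

## 2. Bias of clustering with a generalized weighting function

### 2.1. Motivation for the model

FCM memberships depend only on ratios of distances, so the algorithm is never told the noise level. One weighting function must therefore serve a range of separations. Equal cluster sizes are the natural case in which to ask for cancellation: with unequal sizes, the true means are not a fixed point at any separation (Remark 1).

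### 2.2. Weighting functions and their profiles

**Definition 1** ([10]). A CMWF is a strictly increasing, strictly convex, differentiable function $g$ on $(0,1)$ with $g(0^+)=0$ and $g(1^-)=1$. It is extended to $[0,1]$ by continuity.

Suppose that one of two representatives is $e^t$ times as far from a point as the other. Its membership $u(t)$ is the unique minimizer of $g(u)e^{2t}+g(1-u)$ on $[0,1]$. We call $w(t)=g(u(t))/(2g(1/2))$ the *profile* of $g$.

**Lemma 1.** *(a) A profile is continuous and non-increasing, with $w(0)=1/2$ and*
$$w(-t)+e^{2t}w(t)=1+2\int_0^te^{2\tau}w(\tau)\,d\tau,\qquad 0\le w(t)\le\max(1,e^{-2t}).\tag{1}$$
*(b) Let $w\in C^1(\mathbb R)$ satisfy $w'<0$, $w(0)=1/2$, $w(\infty)=0$ and $w(-\infty)<\infty$. If $e^tw'(t)$ is even, then $w$ is the profile of a CMWF.*

**Proof.** (a) The function $b\mapsto\min_u[g(u)b+g(1-u)]$ is concave. Since the minimizer is unique, its derivative is $g(u)$ at that minimizer. This gives continuity and monotonicity. Together with $u(-t)=1-u(t)$, it gives the identity, which implies the bound.

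(b) The function $-(1+e^{2t})w'(t)$ is positive, even and integrable. Let $U(t)$ be its integral over $(t,\infty)$, normalized so that $U(-\infty)=1$. Then $U(-t)=1-U(t)$. Define $g(U(t))=w(t)/w(-\infty)$. The derivative $g'(U(t))$ is a positive multiple of $1/(1+e^{2t})$, so $g$ is a CMWF. Finally, $g'(U(t))e^{2t}=g'(1-U(t))$, so $u(t)=U(t)$. □

**Example 1.** With $\gamma=1/(m-1)$, the profile of $u^m$ is
$$w(t)=\tfrac12e^{-(\gamma+1)t}(\cosh\gamma t)^{-m}.\tag{2}$$
We write $w_0$ for the case $m=d/(d-2)$. For this choice $w_0(t)e^{td/2}$ is even.

### 2.3. Problem formulation

Let $\mathbf x$ have the law $\frac12N(\boldsymbol\mu_1,\sigma^2I_d)+\frac12N(\boldsymbol\mu_2,\sigma^2I_d)$. By scale invariance we take $\sigma=1$, and we write $\boldsymbol\mu_1-\boldsymbol\mu_2=\Delta\mathbf e$ with $|\mathbf e|=1$. The population form of Algorithm 1 of [10] computes the optimal memberships $u_j(\mathbf x)$ for $(\mathbf z_1,\mathbf z_2)$ and then sets
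$$\mathbf z_j^+=\mathbb E[g(u_j)\mathbf x]\,/\,\mathbb E[g(u_j)].$$
Its fixed points are the population version of the solution set $\mathcal T$ of [10].

**Definition 2.** The bias and the worst-case bias of $g$ are
$$b_d(g,\Delta)=\inf_{(\mathbf z_1,\mathbf z_2)\text{ fixed}}\ \max_j|\mathbf z_j-\boldsymbol\mu_j|,\qquad B_d(g)=\sup_{0<\Delta\le\Delta_0}b_d(g,\Delta).$$

Throughout, $\Delta_0>0$ and $\varepsilon\in(0,1/10]$ are fixed and $d$ is large. The positive constants $c,C$ depend only on $\Delta_0,\varepsilon$ and may change from line to line. We put
$$h=1/d,\qquad\nu=d/2,\qquad L=\log d,\qquad\kappa_0=2L^2/\Delta_0^2,\qquad s=t/h.$$

### 2.4. Relationship between bias and drift

Let $\mathbf y\sim N(0,I_d)$, $y_1=\mathbf y\cdot\mathbf e$ and $t=\log(|\mathbf y+\Delta\mathbf e|/|\mathbf y|)$. The *drift* of a profile is
$$F[w](\Delta)=\mathbb E\big[w(-t)y_1-w(t)(y_1+\Delta)\big].$$
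Writing $\mathbf x$ as $\boldsymbol\mu_1+\mathbf y$ or $\boldsymbol\mu_2-\mathbf y$ shows that $F[w]=2\,\mathbb E\,\Xi$, where
$$\Xi=w(\tau)\,(\mathbf x-\boldsymbol\mu_1)\cdot\mathbf e,\qquad\tau=\log(|\mathbf x-\boldsymbol\mu_1|/|\mathbf x-\boldsymbol\mu_2|).$$
By (1), the drift is the value at $w$ of the linear functional
$$F[v]=\mathbb E\Big[\Big(2\int_0^te^{2\tau}v(\tau)d\tau-(1+e^{2t})v(t)\Big)y_1-\Delta v(t)\Big].\tag{3}$$

For fixed $q>0$ and any $\mathbf a$, we have $\mathbb E|\mathbf y+\mathbf a|^{-q}\le\mathbb E|\mathbf y|^{-q}=O(d^{-q/2})$. Hence $e^{|t|}$ has bounded moments of each fixed order. The mean value theorem gives
$$s=(\Delta y_1+\Delta^2/2)\,\vartheta,\tag{4}$$
where $1/\vartheta$ lies between $h|\mathbf y|^2$ and $h|\mathbf y+\Delta\mathbf e|^2$. Thus all fixed moments of $|\vartheta-1|$ tend to zero, uniformly in $\Delta\le\Delta_0$.

**Lemma 2.** *For every CMWF and $\Delta\le\Delta_0$, we have $|F[w](\Delta)|\le C\sqrt d\,b_d(g,\Delta)/\Delta$. For $g=u^m$ the factor $\sqrt d$ may be omitted, uniformly in $m$.*

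**Proof.** Take a fixed point at distance $\beta$ from the means. Since $|F[w]|\le C$, we may assume $\beta\le\Delta/4$. Apply a similarity sending $\mathbf z_j$ to $\boldsymbol\mu_j$. Its ratio $k$ lies in $[2/3,2]$ and satisfies $|k-1|\le4\beta/\Delta$. The image mixture has component covariance $k^2I$ and means within $2\beta$ of the $\boldsymbol\mu_j$. It has $(\boldsymbol\mu_1,\boldsymbol\mu_2)$ as a fixed point, so $\Xi$ has mean zero under it.

By (1), $\Xi$ has a bounded second moment under both mixtures. Their Hellinger distance is at most $C(\beta+\sqrt d\,|k-1|)$. The Cauchy–Schwarz inequality gives the first claim.

For a power, (2) gives $|\tau w'(\tau)|\le Ce^{3|\tau|}$. Indeed, $|w'|\le4w$ if $\gamma\le1$, and $|w'|\le8\gamma e^{-2\gamma|\tau|}$ otherwise. In the image mixture, rescale the distance from the line $\boldsymbol\mu_1\boldsymbol\mu_2$ by $1/k$. This multiplies $\tau$ by a factor between $k^{-2}$ and $k^2$, so it changes the mean of $\Xi$ by $O(|k-1|)$. The remaining Hellinger distance is $O(\beta/\Delta)$. □

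**Lemma 3.** *Fix $\Delta_1<\Delta_0$. Let $w=w_d$ be $C^1$ profiles such that the $s$-derivative of $w(hs)-1/(1+e^s)$ tends to zero uniformly. Suppose $|F[w](\Delta)|\le\delta\Delta^2$ on $(0,\Delta_0]$, where $\delta=\delta_d\to0$. Then $b_d(g,\Delta)\le C\delta$ for all $\Delta\le\Delta_1$, and the iteration started at the true means stays within $C\delta$ of them.*

**Proof.** Put the means at $\pm\Delta\mathbf e/2$ and the representatives at $\pm\ell\mathbf e/2$, with $0\le\ell\le\Delta_0$. Here let $x_1=\mathbf x\cdot\mathbf e$ and $t=\log(|\mathbf x+\ell\mathbf e/2|/|\mathbf x-\ell\mathbf e/2|)$. By symmetry the new representatives have the same form, with $\ell^+=\ell+2Y/W\ge0$, where
$$W=\mathbb E[w(-t)+w(t)],\qquad Y(\ell,\Delta)=\mathbb E\big[(w(-t)-w(t))x_1-\tfrac\ell2(w(-t)+w(t))\big].$$
We have $Y(\ell,\ell)=F[w](\ell)$.

By hypothesis $w(t)=1/(1+e^s)+o(|s|)$, and $s=\ell x_1\vartheta$ as in (4). So $W=1+o(1)$. Also, the integrand of $Y$ differs from $q(x_1)-\ell/2$ by $o(\ell)$ in mean square norm, where $q(u)=u\tanh(\ell u/2)$.

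The $\Delta$-derivative of the log density of $\mathbf x$ is $\frac{x_1}2\tanh\frac{\Delta x_1}2-\frac\Delta4$, whose norm is $O(\Delta)$. Hence
$$\partial_\Delta Y=\tfrac12\mathbb E\,q'(y_1+\Delta/2)+o(\ell\Delta).$$
The function $q'$ is odd, and $\tanh(\ell u/2)\le q'(u)\le3/2$ for $u\ge0$. Thus $c\ell\Delta\le\partial_\Delta Y\le4/5$ for $\ell,\Delta\le\Delta_0$. Integrating in the second argument from $\ell$ to $\Delta$ gives
$$|\ell^+-\Delta|\le(1-c\ell^2)|\ell-\Delta|+C\ell^2\delta.$$
The continuous map $\ell\mapsto\ell^+$ therefore preserves the interval $\{\ell\ge0:|\ell-\Delta|\le C\delta/c\}$, and so has a fixed point in it. □

**Lemma 4.** *Suppose that profiles $w_d$ satisfy $F[w_d](\Delta)\to0$ for each $\Delta\in(0,\Delta_0]$, along a sequence $d\to\infty$. Then $w_d(hs)\to1/(1+e^s)$ for every $s$.*

**Proof.** By Helly's theorem it suffices to identify any pointwise limit $w_\infty$. By (1), $w_\infty(s)+w_\infty(-s)=1$. By (4) and uniform integrability, $\mathbb E[s\,w_\infty(s)]=0$ for $s\sim N(\Delta^2/2,\Delta^2)$. That is,
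$$\int s\,w_\infty(s)e^{s/2}e^{-s^2/2\Delta^2}ds=0\qquad(0<\Delta\le\Delta_0).$$
By uniqueness of the Laplace transform in $s^2$, the function $w_\infty(s)e^{s/2}$ is even almost everywhere. The two symmetries and monotonicity give the claim. □

## 3. Bias analysis of clustering with CMWF

The following picture guides the proofs, although they do not rely on it. To leading order, a good profile has the tail $e^{-s}$. Cancelling the drift at the next order calls for a negative correction of size $he^{-s/2}$, which would make the weights negative beyond $s=2L$. The optimal bias is the price of confining the correction to $|s|<2L$.

### 3.1. An integral representation of the drift

Let $\lambda=\Delta_0^2/\Delta^2\in[1,\infty)$ and $\mathcal F[v](\lambda)=\sqrt{\pi/2}\,e^{\Delta^2/8}F[v](\Delta)$. We write $\theta=X\,d/dX$ for the logarithmic derivative operator, and $I_\nu,K_\nu$ for the modified Bessel functions. Define
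$$\Psi(X)=\sqrt{2\pi\xi}\,e^{-\xi}I_\nu(\xi)\quad\text{at }\xi=\frac{\nu^2}{2X},\qquad x(t)=\frac{d^2e^t\sinh^2t}{2\Delta_0^2}=\frac{s^2}{2\Delta_0^2}\big(1+t+O(t^2)\big),$$
$$\eta(t)=\frac{\Delta_0^2}8-\frac{\Delta_0^2}{2(1+e^t)^2}=\frac{\Delta_0^2t}8+O(t^2),\qquad\zeta(t)=\frac{\Delta_0^2\tanh(t/2)}{2(1+e^t)^2}=O(t).$$
Since $x'/x=1+2\coth t$, each $x>0$ has exactly two preimages $t_-<0<t_+$. At $|s|=2L$ we have $x\sim\kappa_0$.

Fix a smooth even cutoff $0\le\chi_1\le1$, supported in $[-1,1]$ and equal to 1 on $[-\frac12,\frac12]$. To a function $v$ we associate
$$V(t)=v(t)\,e^{(\nu+3/2)t}\,\chi_1(s/L^{3/2}).$$

**Lemma 5.** *If $|v(t)|\le A\max(1,e^{-2t})$, then*
$$\mathcal F[v](\lambda)=\int V(t)\,\mathcal K_\lambda(t)\,dt+O(A\lambda^{-1}e^{-cL^3}),$$
*where, with $x=x(t)$,*
$$\mathcal K_\lambda(t)=e^{\eta/\lambda}\big[(1+\zeta/\lambda)\Psi(\lambda x)+2\coth t\,(\theta\Psi)(\lambda x)\big].\tag{5}$$

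**Proof.** By (4), $\mathbb P(|s|>L^{3/2}/2)\le e^{-cL^3}$. The part of $v$ removed by the cutoff contributes to (3) only on this event, where its integrand is at most $CAe^{3|t|}(1+|y_1|)s^2$. Hölder's inequality gives the error term. It remains to find the kernel of (3).

Fix $\tau\ne0$ and put $R=e^\tau$, $\varrho=\Delta/(R^2-1)$ and $\xi=R\varrho^2$. The level set $\{t=\tau\}$ is the sphere $\mathbf y=\varrho(\mathbf e-R\boldsymbol\omega)$, $|\boldsymbol\omega|=1$. On it, $|\mathbf y|^2=2\xi(\cosh\tau-\omega_1)$ and $|\nabla t|=\Delta/(R|\mathbf y|^2)$. Consequently
$$\frac{(1+R^2)y_1+\Delta}{|\nabla t|}=\frac{2R^2\xi}{\sinh\tau}(1-\omega_1\cosh\tau)(\cosh\tau-\omega_1).$$
Let $Z=|\varrho|R^\nu e^{-\xi\cosh\tau}$. The surface integrals of $1,\omega_1,\omega_1^2$ against the standard normal density are
$$ZI_{\nu-1},\qquad ZI_\nu,\qquad Z\big(I_{\nu-1}-(2\nu-1)I_\nu/\xi\big),$$
all at the argument $\xi$. The outer normal of $\{t>\tau\}$ is $-\boldsymbol\omega$, so the divergence theorem gives
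$$\mathbb E[y_1;\,t>\tau]=ZI_\nu(\xi)>0.\tag{6}$$
By the coarea formula and $I_{\nu-1}=I_\nu'+\nu I_\nu/\xi$, the kernel of (3) is
$$2R^2Z\Big[I_\nu-\frac{2\xi I_\nu'\cosh\tau+I_\nu\cosh\tau-(1+\cosh^2\tau)\xi I_\nu}{\sinh\tau}\Big].$$
Substituting $I_\nu=e^\xi\Psi/\sqrt{2\pi\xi}$, $\nu^2/(2\xi)=\lambda x(\tau)$ and $\xi(\cosh\tau-1)=\Delta^2/(2(1+R)^2)$ gives (5). □

**Remark 1.** Put $A_1=\mathbb E[w(-t)y_1]$ and $A_2=\mathbb E[w(t)(y_1+\Delta)]$. With mixing proportions $\pi_1,\pi_2$, the true means are fixed only if $\pi_1A_1=\pi_2A_2$ and $\pi_2A_1=\pi_1A_2$. Since $A_1>0$ by (6), this forces $\pi_1=\pi_2$.

We next compare $\Psi(X)$ with $e^{-X}$. Let $\mathcal H=L^2((0,\infty),dx/x)$, with norm $\|\cdot\|$, and put $\|f\|_2=\|f\|+\|\theta f\|+\|\theta^2f\|$. The Mellin transform of $e^{-\xi}I_\nu(\xi)$ [5] gives, for $0<\operatorname{Re}z<\nu+\frac12$,
$$\int_0^\infty X^{z-1}\Psi(X)\,dX=\Gamma(z)M(z),\qquad M(z)=\nu^{2z}\frac{\Gamma(\nu+\frac12-z)}{\Gamma(\nu+\frac12+z)}.$$
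Hence, for $k=0,1$,
$$\theta^k\Psi(X)=\frac1{2\pi i}\int_{\operatorname{Re}z=\alpha}(-z)^k\Gamma(z)M(z)X^{-z}dz,\qquad-k<\alpha\le L^2.\tag{7}$$

**Lemma 6.** *(a) We have $|M(z)|\le C$ for $0\le\operatorname{Re}z\le L^2$, and $|M(z)-1|\le Ch^2(1+|z|)^3$ for $-\frac12\le\operatorname{Re}z\le1$.*

*(b) For $k=0,1$, the function $\theta^k\Psi$ is bounded uniformly in $d$ and tends to zero at infinity. Also $\theta^k(\Psi-e^{-X})=O(h^2X^{1/2})$.*

*(c) For $\alpha\in\{\frac14,1\}$ there is an operator $M_\alpha$ on $\mathcal H$, with $\|M_\alpha\|\le C$ and $\|M_\alpha q-q\|\le Ch\|q\|_2$, such that for $k=0,1$ and $\lambda>0$,*
$$\langle q,x^\alpha\theta^k\Psi(\lambda x)\rangle=\langle M_\alpha q,x^\alpha\theta^ke^{-\lambda x}\rangle.$$

**Proof.** The digamma function satisfies $\psi(u+\frac12)=\log u+O(|u|^{-2})$ for $\operatorname{Re}u\ge1$. We have
$$\log|M(\alpha+i\tau)|=\int_{-\alpha}^\alpha\big(\log\nu-\operatorname{Re}\psi(\nu+\tfrac12+u+i\tau)\big)du.$$
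This gives the first bound in (a), and also $|M|\le C(1+h|z|)$ for $-\frac12\le\alpha<0$. The second bound follows from these when $|z|>d^{2/3}$. For smaller $|z|$ it follows from
$$\log M(z)=-\int_0^z\log(1-u^2/\nu^2)\,du+O(h^2|z|).$$

For (b), use (7) with $\alpha=\frac14$. For the difference, move the line to $\alpha=-\frac12$, which crosses no pole because $M(0)=1$.

For (c), let $M_\alpha$ be the adjoint of the Mellin multiplier $M(\alpha+i\tau)$. By (a), $|M(\alpha+i\tau)-1|\le Ch(1+|\tau|)^{3/2}$, and Plancherel's theorem applies. □

### 3.2. A lower bound for every CMWF

In this subsection $\kappa=(1+\varepsilon)\kappa_0$, $N=\lceil L^{3/2}\rceil$ and $n=2\lceil L^{7/4}\rceil$. We construct a signed average over separations which no profile of small bias can annihilate.

**Lemma 7.** *There are a signed measure $a$ on $[1,\infty)$ and a probability density $p$ on $(0,\infty)$ such that $T(x):=\int e^{-\lambda x}a(d\lambda)=\int_x^\infty p$, and:*

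*(a) $\int\lambda^{1/2}|a|(d\lambda)\le e^{\pi\kappa/2+O(N)}$;*

*(b) $T((1-\varepsilon/5)\kappa)\ge1-e^{-cN}$;*

*(c) $\int x^rp\,dx\le(1.1\kappa)^r$ for $0\le r\le n$, and $\int x^{-1/2}p\,dx\le2$.*

**Proof.** Put
$$K(x)=K_{i\kappa/2}(x/2)=\int_0^\infty e^{-(x/2)\cosh v}\cos(\kappa v/2)\,dv,\qquad p=Z^{-1}K^2(1-e^{-x/\kappa})^N,$$
where $Z$ now denotes the normalizing constant. By [6, 6.576.4],
$$J(r):=\int_0^\infty K^2x^{r-1}dx=2^{2r-3}\,\Gamma(r/2)^2\,|\Gamma((r+i\kappa)/2)|^2/\Gamma(r).$$
Thus $J(1)=\pi^2/(2\cosh(\pi\kappa/2))$, and under the probability measure $K^2dx/J(1)$,
$$\mathbb E(x/\kappa)^{2j}=\prod_{l=0}^{j-1}\frac{2l+1}{2l+2}\Big(1+\frac{(2l+1)^2}{\kappa^2}\Big).\tag{8}$$
So $(x/\kappa)^2$ converges in law to the arcsine distribution on $[0,1]$. The event $x\ge(1-\varepsilon/10)\kappa$ therefore has probability at least $c$, and
$$Z\ge cJ(1)\big(1-e^{-(1-\varepsilon/10)}\big)^N.$$
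This proves (b) and shows that $J(1)/Z\le e^{O(N)}$.

By (8), $\int x^np\le e^{O(N)}(\kappa^2+n^2)^{n/2}$. Since $N=o(n)$ and $n=o(\kappa)$, this proves (c) for $r=n$, and Jensen's inequality covers smaller $r$. Also $\int_0^1x^{-1/2}p\le\kappa^{-N}J(1)/Z\le1$.

Finally, expanding the product writes $p$ as the Laplace transform of a signed measure $a_0$. Its exponents are
$$\lambda=\tfrac12\cosh v+\tfrac12\cosh v'+j/\kappa\ \ge\ (\cosh v\cosh v')^{1/2}\ge1.$$
Hence $\int\lambda^{-1/2}|a_0|\le C2^N/Z$, and $a=a_0/\lambda$ satisfies (a). □

**Lemma 8.** *Let $\Theta(t)=\int\mathcal K_\lambda(t)\,a(d\lambda)$. For $0<|s|\le L^{3/2}$,*
$$\Theta=(1-s^2/8)\,T(x)-2x\,p(x)\coth t+O(hL^C|s|^{-1/2}).\tag{9}$$
*For $3L\le|s|\le L^{3/2}$, we have $|\Theta|\le e^{-L^{7/4}/2}$.*

**Proof.** Let $\hat a(z)=\int\lambda^{-z}a(d\lambda)$ and $T_{jk}(x)=\int\lambda^{-j}\theta^k\Psi(\lambda x)\,a(d\lambda)$. By (5) and (7),
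$$\Theta=\sum_{j\ge0}\frac{\eta^j}{j!}\big(T_{j0}+\zeta T_{j+1,0}+2T_{j1}\coth t\big),$$
$$T_{jk}=\frac1{2\pi i}\int_{\operatorname{Re}z=\alpha}(-z)^k\Gamma(z)\hat a(z+j)M(z)x^{-z}dz.$$
By Lemmas 6(b) and 7(a), the terms with $j>N$ total at most $e^{O(L^2)}(hL^C)^N\le e^{-L^{5/2}/2}$.

For $j\le N+1$ and $\alpha\in\{-\frac12,\frac14,\frac n2\}$, we claim that
$$\int_{\operatorname{Re}z=\alpha}|\Gamma(z+1)\hat a(z+j)|\,(1+|z|)^3|dz|\le L^C(1.1\kappa)^{\alpha+j}.\tag{10}$$
Indeed,
$$\Gamma(z+1)\hat a(z+j)=\frac{\int x^{z+j}p\,dx}{(z+1)\cdots(z+j)},$$
and the denominator has modulus at least $1/2$. So Lemma 7(c) handles $|\operatorname{Im}z|\le L^3$. On the rest of the line, $|\hat a|\le e^{O(L^2)}$, while $|\Gamma(z+1)|\le e^{-|\operatorname{Im}z|}$ by Stirling's formula. This proves (10).

If $|s|\ge3L$, then $x\ge2\kappa$. Taking $\alpha=n/2$ gives $|T_{jk}|\le L^C(1.1\kappa)^j(0.55)^{n/2}$, which proves the second assertion.

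Taking $\alpha=\frac14$ shows that
$$\Theta=T_{00}+2T_{01}\coth t+2\eta T_{11}\coth t+O(hL^Cx^{-1/4}).$$
In these three terms replace $M$ by 1, using $\alpha=-\frac12$ for $T_{01}$ and $\alpha=\frac14$ for the others. By Lemma 6(a) and (10), the error is within that of (9). The three functions become $T$, $-xp$ and $-xT$. Finally, $2\eta x\coth t=(s^2/8)(1+O(t))$. □

**Theorem 1.** *For all sufficiently large $d$, every CMWF satisfies*
$$B_d(g)\ge\exp\big(-(1+2\varepsilon)\pi L^2/\Delta_0^2\big).$$

**Proof.** Suppose this fails along a sequence $d\to\infty$, with profiles $w=w_d$. By Lemmas 2 and 7(a), $h^{-1}\int\mathcal F[w]\,a(d\lambda)\to0$. We regard the function $V$ associated with $w$ as a function of $s$. It satisfies $0\le V\le2e^{s/2}$, so Lemmas 5 and 8 give
$$\int_{-3L}^{3L}V\,\Theta\,ds\to0.\tag{11}$$
By Lemmas 2 and 4, $V\to1/(2\cosh(s/2))$ pointwise. We bound the contribution of each term of (9) from above.

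The second term is non-positive for $s>0$. For $s<0$, changing the variable to $x$ bounds its contribution by $Ch^{-1}\int e^{-|s|/2}p(x)\,dx$. If $x\ge(1-\varepsilon/5)\kappa$, then $|s|\ge2L(1+\varepsilon/4)$. By Lemma 7(b), this contribution is therefore at most $Ch^{-1}(e^{-cN}+h^{1+\varepsilon/4})=o(1)$.

Since $w$ is non-increasing, $\int_{2L}^{3L}V\le2\sqrt d\int_L^{2L}V$. So the error term contributes $o(1)\big(1+\int_3^{2L}V\,ds\big)$.

Fix $S\ge3$. The first term is non-positive for $|s|\ge S$. By Lemma 7(b), $T\to1$ uniformly on $|s|\le2L$. The first term is thus at most $-1/9$ on $[S,2L]$, where it absorbs the error. Hence
$$\limsup\int_{-3L}^{3L}V\Theta\,ds\le\int_{-S}^S\frac{1-s^2/8}{2\cosh(s/2)}\,ds.$$
As $S\to\infty$, the right side tends to $\pi-\pi^3/8<0$. This contradicts (11). □

### 3.3. A CMWF attaining the bound

In this subsection $\kappa=(1-3\varepsilon)\kappa_0$ and $e_\lambda(x)=(\lambda x)^2e^{-\lambda x}$. We first show that any Laplace transform can be imitated on $[1,\infty)$ by that of a function with bounded support and moderate norm. The idea of studying a truncated Laplace transform through a differential operator is that of Bertero and Grünbaum [1].

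We use the Kontorovich–Lebedev theorem [14]: the map $f\mapsto\langle f,K_{i\tau}\rangle$ is unitary from $\mathcal H$ onto $L^2((0,\infty),2\pi^{-2}\tau\sinh(\pi\tau)d\tau)$, and it turns the self-adjoint operator $H=-\theta^2+x^2$ into multiplication by $\tau^2$.

**Lemma 9.** *For each $\rho\in\mathcal H$ there is $f$, supported in $x\le(1-\varepsilon)\kappa_0$, with*
$$\|f\|_2\le L^C\|\rho\|,\qquad\sup_{\lambda\ge1}|\langle\rho-f,e_\lambda\rangle|\le L^Ce^{-\pi\kappa/2}\|\rho\|.$$

**Proof.** Let $P$ be the spectral projection of $H$ onto $[0,\kappa^2]$. For $\lambda=\cosh v$, [6, 6.611.3] gives
$$\langle e_\lambda,K_{i\tau}\rangle=-\lambda^2\,\partial_\lambda\frac{\pi\sin\tau v}{\sinh v\,\sinh\pi\tau}.$$
This is $O(\tau^3e^{-\pi\tau})$, uniformly in $\tau\ge1$ and $v\ge0$. Therefore $\|(1-P)e_\lambda\|\le L^Ce^{-\pi\kappa/2}$.

Let $0\le\chi\le1$ be a fixed smooth function of $x/\kappa$, equal to 1 for $x\le(1+\varepsilon)\kappa$ and to 0 for $x\ge(1+2\varepsilon)\kappa$. For $\varphi$ in the range of $P$,
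$$\|\theta\varphi\|^2+\|x\varphi\|^2=\langle H\varphi,\varphi\rangle\le\kappa^2\|\varphi\|^2.\tag{12}$$
Hence $\langle\chi\varphi,\varphi\rangle\ge(1-(1+\varepsilon)^{-2})\|\varphi\|^2$, so $P\chi P$ has an inverse of norm at most $C$ on that range.

Put $\varphi=(P\chi P)^{-1}P\rho$ and $f=\chi\varphi$. Then $P(\rho-f)=0$, which gives the second bound. The first follows from (12) and $\theta^2\varphi=x^2\varphi-H\varphi$. □

For a function $\Phi$ on $[1,\infty)$, let $[\![\Phi]\!]$ be the infimum of all $A$ for which one can write
$$\lambda\Phi(\lambda)=\langle\rho,e_\lambda\rangle+r(\lambda),\qquad\|\rho\|\le A,\quad\sup|r|\le Ae^{-L^{5/2}}.$$
This quantity is subadditive, and $\sup_\lambda\lambda|\Phi|\le C[\![\Phi]\!]$.

**Lemma 10.** *Suppose $|v|\le A\max(1,e^{-2t})$ and $|V|\le A$. Put*
$$G(t)=\frac{V(t)}{1+\frac12\tanh t}-\int_0^tV,\qquad D(x)=\frac{G(t_+)-G(t_-)}x.$$
*Then, for every $f$ with $\|f\|_2<\infty$,*
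$$[\![\mathcal F[v]+\lambda^{-1}\langle f,e_\lambda\rangle]\!]\le C\|D-f\|+hL^C(A+\|f\|_2).$$

**Proof.** We may assume $D\in\mathcal H$. The error in Lemma 5 contributes at most $hA$. Expand $e^{\eta/\lambda}$ and $1+\zeta/\lambda$ in (5) in powers of $1/\lambda$.

In the term of order zero, integrate $V\Psi$ by parts and use $x'/x=1+2\coth t$. By Lemma 6(c), this term equals
$$\langle D,x\,\theta\Psi(\lambda x)\rangle=-\lambda^{-1}\langle M_1D,e_\lambda\rangle,$$
and $\|M_1D-f\|\le C\|D-f\|+Ch\|f\|_2$.

At order $j\ge1$, the coefficients of $\Psi$ and $\theta\Psi$ are at most $C(C|t|)^{j-1}$. On the support of $V$ we have $x\le CL^3$ and $|dt|\le Chx^{1/2}|dx|/x$. So the terms of this order have the form
$$\lambda^{-j}\langle q,x^{1/4}\theta^k\Psi(\lambda x)\rangle,\qquad k=0,1,\quad\|q\|\le A(hL^C)^j.$$
Put $q_1=x^{-3/4}M_{1/4}q$, so that $\int_0^x|q_1|\le Cx^{1/4}\|q\|$. Let $\mathcal I$ denote integration from 0. By Lemma 6(c) and repeated integration by parts, such a term equals $\lambda^{-1}\langle\rho_{jk},e_\lambda\rangle$, where
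$$x\rho_{j0}=\mathcal I^{j+1}q_1,\qquad x\rho_{j1}=-\mathcal I^j(xq_1).$$
In both cases $|\rho_{jk}|\le C\|q\|x^{j-3/4}/j!$. The sum of all the $\rho_{jk}$ is thus bounded by $AhL^Cx^{1/4}e^{hL^Cx}$. Its restriction to $x\le L^3$ has norm at most $AhL^C$. The rest contributes $O(Ae^{-L^3/2})$ to the integral against $e_\lambda$, uniformly in $\lambda\ge1$. □

We can now describe the corrections to $w_0$. For $f$ supported in $x\le(1-\varepsilon)\kappa_0$ with $\|f\|_2<\infty$, and for $t\ge0$, put
$$v_f(t)=\frac{x(t)f(x(t))}{2\cosh\nu t},\qquad v_f(-t)=-e^{2t}v_f(t)+2\int_0^te^{2\tau}v_f(\tau)\,d\tau.$$
By the Sobolev inequality, $f$ is $C^1$ and $|f|+|\theta f|\le C\|f\|_2$. So $v_f$ is bounded and $C^1$, with $v_f(0)=v_f'(0)=0$. Differentiating the second formula shows that $e^tv_f'(t)$ is even.

**Lemma 11.** *We have $[\![\mathcal F[w_0]]\!]\le hL^C$ and $[\![\mathcal F[v_f]+\lambda^{-1}\langle f,e_\lambda\rangle]\!]\le hL^C\|f\|_2$.*

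**Proof.** We apply Lemma 10, with $f=0$ in the first case and, by homogeneity, $\|f\|_2=1$ in the second. In both cases $A\le L^C$. For $x\ge CL^3$, the function $V$ vanishes at $t_\pm$, so $D=O(hL^C/x)$. It suffices to prove
$$D-f=O(hL^Cx^{1/2})\qquad(x\le CL^3).\tag{13}$$
In this range $s_++s_-=O(hs_+^2)$, where $s_\pm=t_\pm/h$.

For $w_0$, Example 1 gives $V=\Omega(s)e^{3t/2}$, where $\Omega$ is even and is bounded together with its first three derivatives. As a function of $s$, we have $G=\Omega+hG_1$, where $G_1$ and its first three derivatives are $O(L^C)$. Moreover,
$$G_1'(0)=\Omega(0)\big(\tfrac32-\tfrac12-1\big)=0.$$
Hence $G(s_+)-G(-s_+)=O(hL^Cs_+^3)$. Since $G'(0)=0$, the same bound holds for $G(-s_+)-G(s_-)$. This proves (13).

For $v_f$, the integrals in the definitions of $G$ and $v_f(-t)$ are $O(t_+x)$. Also $x(-t_-)=xe^{-2t_-}$, so $f(x(-t_-))=f(x)+O(t_+)$. Therefore
$$G(t_\pm)=\pm\,xf(x)\frac{e^{\pm s_+/2}}{2\cosh(s_+/2)}+O(L^Ct_+x).$$
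Subtracting gives (13), because $t_+=O(hx^{1/2})$. □

**Theorem 2.** *For all sufficiently large $d$, there is a CMWF $g$ with*
$$B_d(g)\le\exp\big(-(1-6\varepsilon)\pi L^2/\Delta_0^2\big).$$
*For every $\Delta\le\Delta_0$, the population iteration started at the true means stays within this distance of them.*

**Proof.** By Lemma 11, $\lambda\mathcal F[w_0]=\langle\rho_0,e_\lambda\rangle+r_0$, with $\|\rho_0\|\le hL^C$ and $|r_0|\le e^{-L^{5/2}}$. Given $\rho_j$, choose $f_j$ by Lemma 9. Lemma 11 then gives
$$\lambda\mathcal F[v_{f_j}]=-\langle f_j,e_\lambda\rangle+\langle\rho_{j+1},e_\lambda\rangle+r_{j+1},$$
with $\|\rho_{j+1}\|\le hL^C\|\rho_j\|$ and $|r_{j+1}|\le\|\rho_j\|e^{-L^{5/2}}$. So $f=\sum f_j$ converges, and $\|f\|_2\le hL^C$. For $w=w_0+v_f$, summation gives
$$\lambda|\mathcal F[w]|\le\sum_j\big(|\langle\rho_j-f_j,e_\lambda\rangle|+|r_j|\big)\le e^{-\pi\kappa/2}.\tag{14}$$

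We check that $w$ is a profile. For $s\ge0$, formula (2) gives $-\partial_sw_0\ge e^{-s}/4$. On the other hand, $|\partial_sv_f|\le hL^Ce^{-s/2}$, and $v_f$ vanishes for $s\ge(2-\varepsilon/2)L$. Thus
$$|\partial_sv_f|\le h^{\varepsilon/4}L^Ce^{-s}=o(e^{-s})\qquad(s\ge0).$$
So $w'<0$ for $t\ge0$, and hence everywhere, because $e^tw'$ is even. Lemma 1(b) supplies a CMWF with profile $w$.

The derivative condition of Lemma 3 holds for $w_0$ by (2), and $\partial_sv_f\to0$ uniformly. By (14), that lemma applies with $\delta=Ce^{-\pi\kappa/2}$. To cover all of $(0,\Delta_0]$, carry out the construction with $(1+\varepsilon)\Delta_0$ in place of $\Delta_0$. The theorem follows, since $(1-3\varepsilon)/(1+\varepsilon)^2>1-6\varepsilon$. □

Letting $\varepsilon\to0$ in Theorems 1 and 2 gives the main result.

**Theorem 3.** *For the model of Section 2.3 and every fixed $\Delta_0>0$,*
$$\inf_{g\ \mathrm{CMWF}}B_d(g)=\exp\Big(-(\pi+o(1))\frac{(\log d)^2}{\Delta_0^2}\Big)\qquad(d\to\infty).$$

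## 4. Comparison with the classical FCM

We now show that tuning the conventional fuzzifier cannot reach this rate.

**Theorem 4.** *For the same model, fixed $\Delta_0$ and all sufficiently large $d$,*
$$c/d\le\inf_{m>1}B_d(u^m)\le(\log d)^C/d.$$

**Proof.** The upper bound follows for $m=d/(d-2)$ from Lemmas 11 and 3, applied with a slightly larger $\Delta_0$.

Suppose that $B_d(u^m)=o(h)$ along a sequence $d\to\infty$, with $m=m_d$. By Lemma 2, $\mathcal F[w]=o(h)$ at each fixed $\Delta\le\Delta_0$. Lemma 4 and (2) force $2(\gamma+1)=d(1+\delta)$ with $\delta\to0$. Thus $we^{\nu t}=e^{-\delta s/2}\Omega(s)$, where $\Omega$ is even, is at most $Ce^{-|s|/3}$, and tends to $1/(2\cosh(s/2))$.

Put $X=s^2/(2\Delta^2)$. For $|s|\le L^{3/2}$, formula (5) and Lemma 6(b) give
$$he^{3t/2}\mathcal K_\lambda(t)=e^{-X}\Big[-\frac s{\Delta^2}+h\Big(1-\frac{s^2}8-5X+2X^2\Big)\Big]+O(h^2L^C),$$
where the implied constant may depend on $\Delta$. The leading term is odd in $s$. So Lemma 5 yields $\mathcal F[w]=\delta(F_1+o(1))+h(F_2+o(1))$, where
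$$F_1(\Delta)=\int\frac{Xe^{-X}}{2\cosh(s/2)}ds>0,\qquad F_2(\Delta)=\int\frac{(1-s^2/8-5X+2X^2)e^{-X}}{2\cosh(s/2)}ds.$$
It follows that $\delta/h\to-F_2(\Delta)/F_1(\Delta)$ for every $\Delta\le\Delta_0$. This ratio is therefore constant on $(0,\Delta_0]$, and by analyticity on $(0,\infty)$. But as $\Delta\to\infty$, we have $F_1\to0$ and $F_2\to\pi-\pi^3/8\ne0$, a contradiction. □

## 5. Conclusion

For two equally weighted spherical Gaussian clusters with bounded separation in high dimension, we determined the best worst-case accuracy of population fixed points allowed by the axioms of [10], including the constant in the exponent. A small correction to the profile of $u^{d/(d-2)}$ lowers the bias from $d^{-1+o(1)}$ to $d^{-(\pi+o(1))\log d/\Delta_0^2}$, and no CMWF does better.

The lower bound covers every fixed point, and hence every global minimizer. The upper bound provides a fixed point near the true means, and we have not shown that it is a global minimizer. Is it one? What is the optimal rate when the separation is unbounded, or when there are three or more clusters? These questions are left open.

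## References

[1] M. Bertero, F.A. Grünbaum, Commuting differential operators for the finite Laplace transform, Inverse Probl. 1 (1985) 181–192.

[2] J.C. Bezdek, Pattern Recognition with Fuzzy Objective Function Algorithms, Plenum, 1981.

[3] P. Bryant, J.A. Williamson, Asymptotic behaviour of classification maximum likelihood estimates, Biometrika 65 (1978) 273–281.

[4] J.C. Dunn, A fuzzy relative of the ISODATA process and its use in detecting compact well-separated clusters, J. Cybern. 3 (1973) 32–57.

[5] A. Erdélyi, W. Magnus, F. Oberhettinger, F.G. Tricomi, Tables of Integral Transforms, vol. I, McGraw-Hill, 1954.

[6] I.S. Gradshteyn, I.M. Ryzhik, Table of Integrals, Series, and Products, seventh ed., Academic Press, 2007.

[7] F. Klawonn, F. Höppner, An alternative approach to the fuzzifier in fuzzy clustering to obtain better clustering results, in: Proceedings of the 3rd EUSFLAT Conference, 2003, pp. 730–734.

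[8] F. Klawonn, F. Höppner, What is fuzzy about fuzzy clustering? Understanding and improving the concept of the fuzzifier, in: Advances in Intelligent Data Analysis V, Springer, 2003, pp. 254–264.

[9] D. Qiu, A.C. Tamhane, A comparative study of the K-means algorithm and the normal mixture model for clustering: Univariate case, J. Stat. Plan. Inference 137 (2007).

[10] A. Saha, S. Das, Axiomatic generalization of the membership degree weighting function for fuzzy C means clustering: Theoretical development and convergence analysis, Inf. Sci. 408 (2017) 129–145.

[11] V. Serov, A. Balanov, T. Bendory, The interplay of signal-to-noise ratio and variance misspecification in Gaussian mixtures, arXiv:2605.02448, 2026.

[12] R. Winkler, F. Klawonn, R. Kruse, Fuzzy c-means in high dimensional spaces, Int. J. Fuzzy Syst. Appl. 1 (2011) 1–16.

[13] J. Xu, D. Hsu, A. Maleki, Global analysis of expectation maximization for mixtures of two Gaussians, arXiv:1608.07630, 2016.

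[14] S.B. Yakubovich, Index Transforms, World Scientific, 1996.

[15] J. Yu, Q. Cheng, H. Huang, Analysis of the weighting exponent in the FCM, IEEE Trans. Syst. Man Cybern. Part B 34 (2004) 634–639.
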